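\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{athm}{Theorem}
\renewcommand{\theathm}{A\arabic{athm}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Entropy Convergence of Stochastic port-Hamiltonian Systems\\ without Hypoellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Lin and Feng showed that a LaSalle-type condition makes the density of a
stochastic port-Hamiltonian system converge narrowly to the Gibbs density. We
study when the same condition gives convergence in total variation and in
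relative entropy, for smooth non-explosive systems on $\R^n$. The condition is
always necessary for this. We prove that it is sufficient if the distribution
obtained by transporting the noise directions along the dynamics has codimension
at most one at some point, or contains the drift on some open set. Under a moment
condition, it is also sufficient in any codimension if no Lyapunov exponent
transverse to that distribution is negative. These results allow transition
probabilities that are singular at all times. The codimension bound is sharp: we
construct a system on $\R^6$ with codimension two which satisfies the assumptions
of Wu, Lin and Feng, and for which neither their controller nor any other control
gives convergence in total variation from all smooth positive initial densities.
\end{abstract}

\section{Introduction}

Density control seeks feedback laws that bring a large population of identical
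agents to a prescribed distribution. A useful design principle is to borrow the
density evolution of a diffusion, as has been done for driftless and for linear
systems \cite{EB,EGP}. Wu, Lin and Feng \cite{WLF} applied this principle to
nonlinear systems with drift, taking a stochastic port-Hamiltonian system as the
reference. Their main theorem \cite[Theorem 1]{WLF} states that, under four
assumptions H1--H4, initial densities of finite relative entropy converge narrowly
to the Gibbs density $\pi$. The essential assumption is H4, which says that $\pi$
is the only trajectory along which no entropy is dissipated.

Narrow convergence leaves an important possibility open. The population may stay
on a set of small $\pi$-measure that is drawn out into ever finer filaments. The
relative entropy, which is the Lyapunov function of the design, then does not tend
to zero. This paper shows that such behavior does occur under H1--H4, and gives
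geometric conditions that exclude it.

The general criteria for strong convergence that we know for non-reversible
degenerate diffusions use smoothing or coercivity. Hypocoercive estimates
\cite{Vil,GW} give rates under structural assumptions on the generator. Pich\'or
and Rudnicki \cite{PR} proved convergence in $L^1$ when there is a unique
invariant density, it is positive, and the transition probabilities have a nonzero
absolutely continuous part. The last condition follows from the parabolic
H\"ormander condition at one point. Fontbona and Jourdain \cite{FJ} reduced
entropy convergence to triviality of the tail $\sigma$-field, which they verified
under non-degeneracy assumptions. For singular transition probabilities, the
asymptotic strong Feller property \cite{HM} yields uniqueness of the invariant
measure, and the theory of UFG diffusions \cite{CCDO} describes limits in the
narrow topology. Kaimanovich \cite{Kai} studied entropy and mixing for Brownian
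motion on foliations, where the paths stay in one leaf.

The contributions of this paper are the following. Throughout, the coefficients
are smooth and the diffusion does not explode.
\begin{enumerate}
\item We attach to the system a distribution $D$, of minimal codimension $q$.
When $q\le1$, or when the drift lies in $D$ on an open set, H4 is necessary and
sufficient for convergence in total variation and in relative entropy. This covers
all planar systems. No growth condition is needed, and the positivity and
divergence-free assumptions of \cite{WLF} are removed.
\item In any codimension, under H4 and a moment condition, we bound the rate at
which the state gains information about the tail $\sigma$-field by the rate of
contraction transverse to $D$. Exponents along $D$ do not enter. Strong
convergence follows when there is no transverse contraction.
\item We construct a system on $\R^6$ with $q=2$ that satisfies H1--H4 and does
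not converge in total variation. Thus the conclusion of \cite[Theorem 1]{WLF}
cannot be made strong without a further hypothesis.
\end{enumerate}
The case $q=0$ is close to \cite{PR}. The main novelty is in $q\ge1$, where the
transition probabilities are singular and the drift may cross the leaves of $D$.
We do not obtain rates of convergence.

Several ideas come from elsewhere. The distribution $D$ is built as in Sussmann's
orbit theorem \cite{Sus}, and the local splitting of the diffusion into an ODE and
an SDE is used in \cite{CCDO}. The weak convergence argument is a form of Foguel's
theorem on contractions \cite{Fog}. The case of a tangent drift is in the spirit
of the zero-two law \cite{Der,Kai}. The information bound is modeled on Ruelle's
inequality \cite{Rue} and on the invariance principle of Ledrappier \cite{Led} and
Avila and Viana \cite{AV}.

Section \ref{sec:problem} states the problem. Section \ref{sec:ph} contains the
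main theorem and its proof. Section \ref{sec:control} applies it to density
feedback, and Section \ref{sec:examples} gives an example and the counterexample.
The Appendix lists the quoted results and proves the information bound.

\emph{Notations}: $\|\cdot\|$ is the norm of $L^2(\pi)$, $\|\cdot\|_1$ is the
total variation norm (the $L^1(dx)$ norm for densities), and
$\KL(\rho\|\pi)=\int\rho\ln(\rho/\pi)\,dx$. A vector field $V$ acts on functions
by $V\phi=V\cdot\nabla\phi$, and $e^{sV}$ is its local flow. Derivatives of
nonsmooth functions are weak derivatives. For a matrix field $M$ we set
$(\dv M)_j=\sum_i\partial_iM_{ij}$. Shannon entropy and mutual information are
written $\Ent$ and $\Inf$.

\section{Problem formulation}\label{sec:problem}

Let $f$ and $g$ be smooth. The density of a population of agents obeying
$\dot x=f(x)+g(x)u$ in $\R^n$ satisfies
\begin{equation}\label{eq:CE}
\partial_t\rho+\dv(\rho(f+gu))=0 .
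\end{equation}
Let $H:\R^n\to\R$, $J=-J^\top:\R^n\to\R^{n\times n}$ and $h:\R^n\to\R^{n\times d}$
be smooth. Put $R=\frac12hh^\top$, and let the target be the probability density
$\pi\propto e^{-H}$. The reference equation is
\begin{equation}\label{eq:FPK}
\partial_t\rho=\dv\Big(\pi\,(R-J)\nabla\frac{\rho}{\pi}\Big).
\end{equation}
When $\dv J=0$, as in Assumption H2 of \cite{WLF}, this reads
$\partial_t\rho=-\dv(\rho(J-R)\nabla H-R\nabla\rho)$. That is the equation
analyzed in \cite{WLF}, and the controller of \cite[Theorem 2]{WLF} turns
\eqref{eq:CE} into it. We allow any skew-symmetric $J$ and ask the following.
\begin{quote}
\emph{When does the solution of \eqref{eq:FPK} converge to $\pi$ in total variation
from every initial density, and in relative entropy from every initial density of
finite relative entropy?}
\end{quote}

\section{Stochastic port-Hamiltonian systems}\label{sec:ph}

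\subsection{Reference dynamics and main result}

Let $V_1,\dots,V_d$ be the columns of $h$, and set
\[
b=\pi^{-1}\dv(\pi J)=J\nabla H+\dv J,\qquad
V_0=b+\frac12\sum_{i=1}^d\pi^{-1}\dv(\pi V_i)\,V_i .
\]
Then \eqref{eq:FPK} is the Fokker-Planck-Kolmogorov equation of the Stratonovich
equation
\begin{equation}\label{eq:SDE}
dX=V_0(X)\,dt+\sum_{i=1}^dV_i(X)\circ dW_i .
\end{equation}
Its generator is $b\cdot\nabla+S$, where $S\phi=\pi^{-1}\dv(\pi R\nabla\phi)$. By
the solution $\rho_t$ of \eqref{eq:FPK} we mean the law of $X_t$ when
$X_0\sim\rho_0$. We keep the labels H1 and H4 of \cite{WLF}.

\medskip
\noindent\textbf{Assumption H0.} The solution of \eqref{eq:SDE} with $X_0\sim\pi$
does not explode.

\smallskip
\noindent\textbf{Assumption H1.} $e^{-H}$ is integrable.

\medskip
Step 1 below shows that $\pi$ is then invariant. Let $P_t$ be the transition
semigroup and $P_t^*$ its adjoint with respect to $\pi$, so that
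$\rho_t/\pi=P_t^*(\rho_0/\pi)$.

\medskip
\noindent\textbf{Assumption H4.} Every uniformly bounded family of measurable
functions $(\phi_t)_{t\in\R}$ with $\phi_{t+s}=P_s^*\phi_t$ and
$h^\top\nabla\phi_t=0$, for all $t\in\R$ and $s\ge0$, is constant.

\medskip
These assumptions relate to those of \cite{WLF} as follows.
\begin{itemize}
\item H0 makes precise the standing assumption of \cite{WLF} that the density flow
is well defined.
\item In \cite{WLF}, H4 requires $\{\pi\}$ to be the largest invariant subset of
$\mathscr I=\{\rho>0:h^\top\nabla(\rho/\pi)=0\}$. This implies our version, since
adding a constant to $\phi_t$ and normalizing gives a complete trajectory in
$\mathscr I$. Nonsmooth densities must be allowed in $\mathscr I$. Indeed, for
$n=1$ and $h(x)=x$, the only smooth element is $\pi$, but the mass of each
half-line is conserved.
\item Assumption H3 of \cite{WLF}, preservation of positivity, is automatic in the
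almost everywhere sense, because $P_t^*$ is a conditional expectation.
\end{itemize}

Let $\mathscr G$ be the set of finite compositions of the local flows $e^{sV_i}$,
$s\in\R$, $0\le i\le d$. Define
\[
D(x)=\operatorname{span}\{(\Psi_*V_i)(x):\Psi\in\mathscr G,\ 1\le i\le d\},\qquad
q=n-\max_x\dim D(x),
\]
and let $U$ be the open set where the maximum is attained.

Let $(X_t)_{t\in\R}$ be the stationary process. Under H4 it stays in $U$, and the
derivative of the stochastic flow induces a linear map
\[
A_N:\R^n/D(X_0)\to\R^n/D(X_N);
\]
see Step 4. Let $s_1,\dots,s_q$ be the singular values of $A_N$ for the Euclidean
quotient norms, and put
\begin{equation}\label{eq:Lambda}
\Theta_N=\prod_{i=1}^q\max(1,s_i^{-1}),\qquad
\Lambda=\lim_{N\to\infty}\frac1N\,\E\ln\Theta_N .
\end{equation}
We use $\Lambda$ only under the next assumption, in which
$\hat a=-b+\pi^{-1}\dv(\pi R)$ is the It\^o drift of the time-reversed process.

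\medskip
\noindent\textbf{Assumption H5.} The functions $\ln(1+|x|)$ and
$G(x)=\sup_{|x'-x|\le1}\big(|\nabla\hat a(x')|+|\nabla h(x')|^2\big)$ belong to
$L^2(\pi)$.

\medskip
H5 holds, for instance, if $\nabla\hat a$ and $\nabla h$ grow polynomially and
$\pi$ has all moments. It makes the subadditive sequence $\ln\Theta_N$ integrable
(see \eqref{eq:twopoint}). By Kingman's theorem, $N^{-1}\ln\Theta_N\to\Lambda$
almost surely. Thus $\Lambda$ is the sum of the absolute values of the negative
Lyapunov exponents transverse to $D$.

\begin{thm}\label{thm:main}
Suppose that H0 and H1 hold.
\begin{enumerate}
\item[(a)] If H4 holds, then $\int\psi\rho_t\,dx\to\int\psi\pi\,dx$ for every
initial density and every bounded measurable $\psi$.
\item[(b)] Suppose that H4 holds, together with one of the following:
\begin{enumerate}
\item[(i)] $q\le1$;
\item[(ii)] $b(x)\in D(x)$ for all $x$ in some nonempty open set;
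\item[(iii)] H5 holds and $\Lambda=0$.
\end{enumerate}
Then $\|\rho_t-\pi\|_1\to0$ for every initial density, and $\KL(\rho_t\|\pi)\to0$
whenever $\KL(\rho_0\|\pi)<\infty$.
\item[(c)] Conversely, if $\|\rho_t-\pi\|_1\to0$ whenever $\ln(\rho_0/\pi)$ is
bounded, then H4 holds.
\end{enumerate}
\end{thm}

\begin{rem}
Differentiating $(\Psi_*V_i)(x)$ in the flow times shows that $D(x)$ contains all
iterated brackets of $V_0,\dots,V_d$ of length at least two. Hence (i) holds if
$\mathrm{Lie}(V_0,\dots,V_d)$, with the drift included, has rank $n$ at a single
point. It also holds if $n\le2$ and $h\not\equiv0$, while H4 fails if $h\equiv0$.
So in the plane H4 is equivalent to strong convergence. Theorem \ref{thm:counter}
shows that (i) cannot be relaxed to $q\le2$.
\end{rem}

Case (iii) rests on the following inequality. Let
$\mathscr T=\bigcap_t\sigma(X_s:s\ge t)$ be the tail $\sigma$-field, taken modulo
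null sets.

\begin{thm}\label{thm:info}
Suppose that H0, H1, H4 and H5 hold. Then every $\mathscr T$-measurable random
variable $\xi$ with finitely many values satisfies
\[
\Ent(\xi\mid X_0)-\Ent(\xi\mid X_1)\le\Lambda .
\]
\end{thm}
\begin{proof}
See the Appendix. The proof uses only Steps 1--5 below.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1}: We show that $\pi$ is invariant, that the time reversal of the
stationary process is the diffusion with $J$ replaced by $-J$, and that for
$\phi\in L^2(\pi)$,
\begin{equation}\label{eq:energy}
\int_0^T\|h^\top\nabla P_t\phi\|^2dt\le\|\phi\|^2-\|P_T\phi\|^2 ,
\end{equation}
with the same inequality for $P_t^*$.

Replace $(J,h)$ by $(\chi_kJ,\chi_kh)$, where $\chi_k\in C_c^\infty$ equals one on
the ball $B_k$ of radius $k$. The new vector fields have compact support, so the
new semigroup $P^k_t$ preserves $C_c^\infty$. Integration by parts shows that it
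leaves $\pi$ invariant, that its adjoint is obtained by changing the sign of $J$,
and that it satisfies \eqref{eq:energy} with equality on $C_c^\infty$.

The new process agrees with $X$ until it leaves $B_k$. By H0, the laws of these
processes on $C([0,T];\R^n)$, started from $\pi$, converge in total variation to
the law of $X$. The same then holds for their reversals, which gives the first two
claims. It also gives $P_t^k\phi\to P_t\phi$ and $(P_t^k)^*\phi\to P_t^*\phi$ in
$L^2(\pi)$ for bounded $\phi$. The functional $\phi\mapsto\|h^\top\nabla\phi\|$ is
weakly lower semicontinuous on $L^2(\pi)$. Fatou's lemma and the density of
$C_c^\infty$ now give \eqref{eq:energy}.

\medskip
\emph{Step 2}: We prove (a). Let $\phi$ be bounded and let $t_k\to\infty$. Along a
subsequence, $P^*_{t_k-m}\phi$ converges weakly in $L^2(\pi)$ for every
$m\in\mathbb N$. Hence $P^*_{t_k+t}\phi$ converges weakly, for every $t\in\R$, to a
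uniformly bounded family $\phi_t$ with $\phi_{t+s}=P_s^*\phi_t$. By
\eqref{eq:energy},
\[
\int_{-m}^m\|h^\top\nabla\phi_t\|^2dt\le
\liminf_k\int_{t_k-m}^{t_k+m}\|h^\top\nabla P_t^*\phi\|^2dt=0 .
\]
Since $t\mapsto\phi_t$ is continuous in $L^2(\pi)$, we get $h^\top\nabla\phi_t=0$
for all $t$. By H4, $\phi_0$ is the constant $\int\phi\pi\,dx$. This proves (a) for
bounded $\rho_0/\pi$. The general case follows because $P_t^*$ is a contraction of
$L^1(\pi)$.

We record a consequence. For every integrable function $Y$ of the stationary path
and every bounded $\psi$,
\begin{equation}\label{eq:mixing}
\E[Y\psi(X_t)]\to\E Y\int\psi\pi\,dx\qquad(t\to\infty).
\end{equation}
If $Y$ depends only on the path up to some finite time, this is (a) combined with
the Markov property. Such $Y$ are dense in $L^1$.

\medskip
\emph{Step 3}: We prove (c). Let $(\phi_t)$ be a family as in H4. Then
$S\phi_t=0$, so $\partial_t\phi+b\cdot\nabla\phi=0$. Let $\phi^\varepsilon$ be the
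mollification of $\phi$ in $x$. By Theorem \ref{a:comm},
\begin{equation}\label{eq:comm}
(\partial_t+b\cdot\nabla)\phi^\varepsilon\to0,\qquad
h^\top\nabla\phi^\varepsilon\to0
\end{equation}
in $L^2_{\rm loc}(dt\,dx)$, with uniform bounds on compact sets. Following Lyons
and Zheng \cite{LZ}, apply It\^o's formula to $X$ and to its reversal on $[0,T]$,
and subtract. The terms $S\phi^\varepsilon$ cancel, leaving
\[
\phi^\varepsilon_T(X_T)-\phi^\varepsilon_0(X_0)=\tfrac12(M_T-\hat M_T)
+\int_0^T(\partial_t+b\cdot\nabla)\phi_t^\varepsilon(X_t)\,dt .
\]
Here $M$ and $\hat M$ are local martingales for the forward and backward
filtrations. Both have total quadratic variation
$\int_0^T|h^\top\nabla\phi^\varepsilon_t|^2(X_t)\,dt$. Each path is bounded on
$[0,T]$ and $X_t\sim\pi$, so by \eqref{eq:comm} the right side tends to zero in
probability. Thus $\phi_T(X_T)=\phi_0(X_0)$, and the law of $\phi_t$ under $\pi$
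does not depend on $t$.

After an affine normalization, $\phi_t\pi$ is a density with $\ln\phi_t$ bounded.
Its total variation distance to $\pi$ is constant in time. Under the hypothesis of
(c) that distance is zero, which proves H4.

\medskip
From now on we assume H4.

\medskip
\emph{Step 4}: We describe the motion transverse to $D$. Every $\Psi\in\mathscr G$
maps $D(x)$ onto $D(\Psi x)$. The flows of the fields $\Psi_*V_i$ are conjugates of
the flows of the $V_i$, so they also preserve $D$. Hence $D$ is smooth and
involutive on $U$. By Frobenius' theorem, $U$ has local coordinates
$(y,\tau)\in\R^{n-q}\times\R^q$ with $D=\ker d\tau$. A \emph{box} is a product of
coordinate intervals whose closure is compact in such a chart. Its \emph{plaques}
are the level sets of $\tau$.

In a box, $V_i\tau=0$ for $i\ge1$. Also $V_0\tau=b\cdot\nabla\tau$ is a function
$\beta(\tau)$ of $\tau$ alone, because $e^{sV_0}$ preserves $D$. Therefore, while a
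solution of \eqref{eq:SDE} stays in a box,
\begin{equation}\label{eq:ODE}
\frac{d}{dt}\tau(X_t)=\beta(\tau(X_t)).
\end{equation}
The reversed diffusion obeys the same equation with $-\beta$.

The complement $U^c$ is closed and $\mathscr G$-invariant. By Theorem
\ref{a:flow}(b), a path that enters it never leaves. Thus
$\Prob(X_0\notin U,\,X_t\in U)=0$, and \eqref{eq:mixing} gives $\pi(U)=1$. The
stationary path lies in $U$ at all rational times, and hence at all times.

A stationary path on $[0,N]$ is therefore covered by a finite chain of open boxes.
Nearby solutions driven by the same noise pass through the same chain. Their
transverse coordinates evolve by \eqref{eq:ODE} and by the transverse changes of
coordinates. So the stochastic flow locally maps plaques into plaques, and $A_N$ is
well defined and depends only on the path. For the same reason, the flow of the
reversed equation induces $A_N^{-1}$ along the reversed path. Note also that, for
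almost every starting point, $X_N$ is confined to countably many plaques. This is
why the transition probabilities are singular when $q\ge1$.

\medskip
\emph{Step 5}: We show that predictions of tail variables become constant along
plaques. For a bounded $\mathscr T$-measurable $Z$, define $z_t$ by
\[
z_t(X_t)=\E[Z\mid X_t]=\E[Z\mid X_s,\ s\le t].
\]
Then $z_t(X_t)$ is a martingale that converges to $Z$, and $z_t=P_sz_{t+s}$. Let
$\theta_s$ be the shift, $X_t\circ\theta_s=X_{t+s}$. The family associated with
$Z\circ\theta_{-s}$ is $(z_{t+s})_t$. Together with \eqref{eq:energy} this gives
\begin{equation}\label{eq:z}
\int_0^\infty\|h^\top\nabla z_t\|^2dt<\infty,\qquad
\sup_t\|z_{t+s}-z_t\|\le m(s):=\big(\E|Z\circ\theta_{-s}-Z|^2\big)^{1/2}.
\end{equation}
Since the paths are continuous, $m(s)\to0$ as $s\to0$.

In a box $B$, let $\bar z_t(\tau)$ be the average of $z_t$ over $y$. Call $B$
\emph{regular} if, for every bounded $\mathscr T$-measurable $Z$,
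\begin{equation}\label{eq:regular}
\int_B|z_t-\bar z_t\circ\tau|\,dx\to0\qquad(t\to\infty).
\end{equation}
It is enough that $z_t$ be asymptotic in $L^1(B)$ to some function of $\tau$, so
sub-boxes of regular boxes are regular. We claim that \emph{every point of an open
set of full measure lies in the interior of a regular box}.

Call a diffeomorphism $\Psi$ between open subsets of $\R^n$ a \emph{symmetry with
delay $\sigma$} if $z_{t+\sigma}\circ\Psi-z_t\to0$ in $L^1_{\rm loc}$ of its
domain, for every $Z$. Inverses and compositions of symmetries are symmetries, with
the delays negated and added. There are two sources of symmetries.

First, $e^{sV_i}$ is a symmetry with delay zero for $i\ge1$. For a compact subset
$K$ of its domain,
\[
\int_K|z_t\circ e^{sV_i}-z_t|^2dx\le C_{K,s}\|V_iz_t\|^2 .
\]
By \eqref{eq:z}, the left side is integrable and uniformly continuous on
$[0,\infty)$. So it tends to zero.

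Second, for fixed $\sigma>0$, the stochastic flow $\Phi_\sigma(\cdot,\omega)$ of
\eqref{eq:SDE} is almost surely a symmetry with delay $\sigma$. Indeed,
orthogonality of martingale increments gives, for every $t_0$,
\[
\E\sum_{k\ge0}\int|z_{t_0+k+\sigma}\circ\Phi_\sigma-z_{t_0+k}|^2\pi\,dx
\le\lceil\sigma\rceil\,\E Z^2 .
\]
Almost surely, then, the terms of this series tend to zero for all rational $t_0$
and all $Z$ in a countable $L^2$-dense family. The second bound in \eqref{eq:z}
extends the convergence to real $t\to\infty$. The bound $\|z_t\|^2\le\E Z^2$
extends it to all $Z$.

Consider the smooth, locally defined vector fields all of whose flow maps are
symmetries with delay zero. Let $E(x)$ be the span of their values at $x$. It
contains $V_1(x),\dots,V_d(x)$. By conjugation, every symmetry $\Psi$ maps $E(x)$
onto $E(\Psi x)$. Thus $E$ is smooth and involutive on the open set $U'$ where its
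dimension is maximal. Moreover $1_{U'}(X_\sigma)=1_{U'}(X_0)$ almost surely for
each $\sigma$, so $\pi(U')=1$ by \eqref{eq:mixing}.

Next, $e^{\sigma V_0}$ preserves $U'$ and $E|_{U'}$. To see this, let $x$ be in its
domain, with $\sigma>0$. By Theorem \ref{a:flow}(c), there are symmetries $\Psi_k$
converging to $e^{\sigma V_0}$ in $C^1$ near $x$. If $e^{\sigma V_0}x\in U'$, then
$\Psi_kx\in U'$ for large $k$, so $x\in U'$. If $x\in U'$, then for large $k$ the
image under $\Psi_k$ of a small ball in $U'$ about $x$ contains $e^{\sigma V_0}x$,
so this point is in $U'$. Invariance of $E$ passes to the limit because $E$ is
continuous on $U'$. Hence all of $\mathscr G$ preserves $U'$ and $E|_{U'}$, and so
$D\subset E$ on $U'$.

Finally, fix $x\in U\cap U'$. Choose a frame $Y_1,\dots,Y_l$ of $E$ near $x$ from
the fields above, and put $\Psi_s=e^{s_1Y_1}\circ\dots\circ e^{s_lY_l}$. By
dominated convergence,
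\[
\iint|z_t(\Psi_sx')-z_t(x')|\,dx'ds\to0
\]
over a neighborhood of $(x,0)$. The map $(x',s)\mapsto(x',\Psi_sx')$ is a local
diffeomorphism onto the manifold of nearby pairs on a common plaque of $E$. So,
near $x$, the difference between $z_t$ and its average over the plaques of $E$
tends to zero in $L^1$. Since $D\subset E$, this average is a function of $\tau$ on
a small box about $x$. The claim follows.

\medskip
\emph{Step 6}: We show that $\mathscr T$ is trivial in each case of (b). We use two
consequences of \eqref{eq:mixing}. The first is that $z_t\to\E Z$ weakly. The
second is that
\begin{equation}\label{eq:local}
\text{if $z_t\to0$ in $L^1(B')$ for some box $B'$, then $Z=0$.}
\end{equation}
Indeed, $\E[|Z|1_{B'}(X_t)]$ then tends both to $0$ and to $\pi(B')\,\E|Z|$.

Let $B$ be a regular box and $B'$ a box compactly contained in its interior. For
small $\sigma>0$, a path starting in $B'$ stays in $B$ up to time $\sigma$ with
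probability at least $1/2$. Combine \eqref{eq:ODE} and \eqref{eq:regular} with
$\E|z_{t+\sigma}(X_{t+\sigma})-z_t(X_t)|\to0$. This gives
\begin{equation}\label{eq:transport}
\int_{B'}\big|\bar z_{t+\sigma}(e^{\sigma\beta}\tau)-\bar z_t(\tau)\big|\,dx\to0 .
\end{equation}

\emph{Case (ii).} By Step 5 we can choose $B$ with $\beta=0$. Then
$z_{t+\sigma}-z_t\to0$ in $L^1(B')$. By \eqref{eq:local},
$Z\circ\theta_{-\sigma}=Z$ for all small $\sigma>0$. So $z_t$ does not depend on
$t$ and equals its weak limit $\E Z$. Hence $Z$ is constant.

\emph{Case (i).} If $q=0$, or if $\beta$ vanishes on a regular box, then (ii)
holds. Otherwise $q=1$, and after shrinking $B$ and changing the coordinate $\tau$
we have $\beta=1$. By \eqref{eq:transport} and \eqref{eq:z},
\[
\limsup_{t\to\infty}\int_{B'}|\bar z_t(\tau+\sigma)-\bar z_t(\tau)|\,dx\le
C\,m(\sigma).
\]
Average over $0<\sigma<\sigma_0$. By weak convergence,
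$\sigma_0^{-1}\int_0^{\sigma_0}\bar z_t(\tau+\sigma)\,d\sigma\to\E Z$ pointwise and
boundedly. Therefore
\[
\limsup_{t\to\infty}\int_{B'}|z_t-\E Z|\,dx\le C\sup_{0<\sigma<\sigma_0}m(\sigma).
\]
Let $\sigma_0\to0$ and apply \eqref{eq:local} to $Z-\E Z$.

\emph{Case (iii).} Let $Z$ be the indicator of a tail event. The entropy
$\Ent(Z\mid X_t)$ decreases to zero as $t\to\infty$. Theorem \ref{thm:info},
applied to $Z\circ\theta_{-t}$, shows that it has the same value at $t$ and $t+1$.
So it vanishes, and $z_t(X_t)=Z$ for every $t\in\R$. It follows that
$z_{t+s}=P_s^*z_t$ and that $\|z_t\|$ is constant. By \eqref{eq:energy} and
continuity, $h^\top\nabla z_t=0$ for all $t$. By H4, $Z$ is constant.

\medskip
\emph{Step 7}: We conclude as in \cite{FJ}. Put $\phi_t=\rho_t/\pi$. Then
$\phi_t(X_t)=\E[\phi_0(X_0)\mid X_s,\ s\ge t]$ is a reverse martingale. As
$\mathscr T$ is trivial, it converges to $1$ almost surely and in $L^1$. This says
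that $\|\rho_t-\pi\|_1\to0$. Let $F(x)=x\ln x-x+1\ge0$. If
$\KL(\rho_0\|\pi)<\infty$, Jensen's inequality bounds $F(\phi_t(X_t))$ by
conditional expectations of the integrable variable $F(\phi_0(X_0))$. The family is
thus uniformly integrable, and $\KL(\rho_t\|\pi)=\E F(\phi_t(X_t))\to0$. \qed

\section{Mass transportation of deterministic systems}\label{sec:control}

The closed loop of \cite[Theorem 2]{WLF} is \eqref{eq:FPK}, so Theorem
\ref{thm:main} applies to that controller directly. We now show that a failure of
H4 is an obstruction for every control, and not only for this design.

Let $n\ge2$, and let $v$ be a smooth feedback that holds $\pi$ at rest:
\begin{equation}\label{eq:match}
\dv(\pi(f+gv))=0 .
\end{equation}
By the Poincar\'e lemma, $\pi(f+gv)=\dv(\pi J)$ for a smooth skew-symmetric $J$.
Take $h=\sqrt2\,g$. Then $b=f+gv$, and the local feedback
\begin{equation}\label{eq:u}
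u=v-g^\top\nabla\ln(\rho/\pi)
\end{equation}
turns \eqref{eq:CE} into \eqref{eq:FPK}.

Call a pair $(\rho,u)$ \emph{admissible} if $\rho_t$ is a narrowly continuous
family of probability densities solving \eqref{eq:CE} weakly, $\rho|u|$ is locally
integrable on $[0,\infty)\times\R^n$, and $\rho|f+gu|/(1+|x|)$ is integrable on
each $[0,T]\times\R^n$. The control may be nonlocal, time-dependent, and chosen
separately for each initial density.

\begin{cor}\label{cor:control}
Assume \eqref{eq:match}, H0 and H1. Suppose that every density $\rho_0$ with
$\ln(\rho_0/\pi)$ bounded is the initial value of an admissible pair with
$\|\rho_t-\pi\|_1\to0$. Then H4 holds. If moreover one of (i)--(iii) holds, the
single feedback \eqref{eq:u} steers every initial density to $\pi$ in total
variation, and in relative entropy when $\KL(\rho_0\|\pi)<\infty$.
\end{cor}

\begin{proof}
Let $(\phi_t)$ be a family as in H4, and let $(\rho,u)$ be admissible. Since
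$f+gu=b+g(u-v)$, \eqref{eq:comm} and dominated convergence give
\[
\rho\,\big(\partial_t+(f+gu)\cdot\nabla\big)\phi^\varepsilon\to0
\quad\text{in }L^1_{\rm loc}.
\]
Test \eqref{eq:CE} with $\chi(x/k)\phi^\varepsilon$, where $\chi\in C_c^\infty$
equals one near $0$. Letting $\varepsilon\to0$ and then $k\to\infty$ shows that
$\int\phi_t\rho_t\,dx$ is constant. So is $\int\phi_t\pi\,dx$. If
$\|\rho_t-\pi\|_1\to0$, it follows that $\int\phi_0(\rho_0-\pi)\,dx=0$. Since this
holds for all $\rho_0$ in the stated class, $\phi_0$ is constant. Shifting time
gives the same for every $\phi_t$. Now apply Theorem \ref{thm:main}(b).
\end{proof}

\section{Nonlinear examples}\label{sec:examples}

\subsection{Oscillators with one phase input}

Use polar coordinates $(r_j,\vartheta_j)$ on $(\R^2)^k$, $k\ge2$. Take
$H=\frac12\sum\omega_jr_j^2$ with $\omega_j>0$, and the constant $J$ for which
$b=\sum\omega_j\partial_{\vartheta_j}$. Let the noise fields be
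\[
r_1\partial_{r_1},\ \dots,\ r_k\partial_{r_k},\qquad
c(x)\sum_j\alpha_j\partial_{\vartheta_j}.
\]
Here $c$ is smooth, positive, and bounded together with its derivatives. The
$\alpha_j$ are rationally independent, and $\omega$ is not parallel to $\alpha$.

The radii have the generators
$\frac12(r_j^2\partial_{r_j}^2+(3r_j-\omega_jr_j^3)\partial_{r_j})$, so H0 holds.
H5 holds by polynomial growth. A function annihilated by the noise fields is
independent of the radii and invariant under an irrational flow on the torus, so H4
holds. Where all $r_j>0$, the distribution $D$ is the span of the noise fields.
Thus $q=k-1$, and for $k\ge3$ neither (i) nor (ii) applies.

The forms $\alpha_1d\vartheta_j-\alpha_jd\vartheta_1$, $j\ge2$, span the
annihilator of $D$ and are preserved by the stochastic flow. Hence
$|A_N^{-1}|\le C(X_0)C(X_N)$ for a function $C$ that is finite almost everywhere.
So $N^{-1}\ln\Theta_N\to0$ in probability, and $\Lambda=0$. By Theorem
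\ref{thm:main}, every density of finite relative entropy converges to the Gaussian
$\pi$ in relative entropy. This happens although, at each time, a single particle
can reach only a null set.

\subsection{A counterexample in codimension two}

\begin{thm}\label{thm:counter}
There are smooth $H$, $J$, $h$ on $\R^6$ with $\dv J=0$ and $q=2$, for which H0 and
H1 hold and $\{\pi\}$ is the largest forward invariant subset of $\mathscr I$, and
which have the following property. For every $\varepsilon>0$ there is a smooth
density $\rho_0$, with $\ln(\rho_0/\pi)$ bounded, such that
\[
\|\rho_t-\pi\|_1\ge2-\varepsilon\qquad\text{for all }t\ge0 .
\]
The same bound holds for every ensemble of trajectories of $\dot x=J\nabla H+hu$
with initial density $\rho_0$ and locally integrable inputs.
\end{thm}

The mechanism is a geodesic flow perturbed along its expanding horocycles. See
\cite{LS} for related foliated diffusions, and \cite{Ghy} for modular closed
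geodesics as knots. Most of the work goes into placing this dynamics on Euclidean
space in port-Hamiltonian form.

\begin{proof}
\emph{Step 1: the homogeneous flow.} Let $\Gamma=SL_2(\mathbb Z)$ and
$\mathcal N=\Gamma\backslash SL_2(\R)$, with Haar volume form $\mu$ of total mass
one. Put
\[
a_t=\begin{bmatrix}e^{-t/2}&0\\0&e^{t/2}\end{bmatrix},\qquad
n_s=\begin{bmatrix}1&s\\0&1\end{bmatrix},\qquad\text{so that}\quad
a_tn_s=n_{e^{-t}s}\,a_t .
\]
Let $\mathsf a$ and $\mathsf n$ be the vector fields that generate right
multiplication by $a_t$ and $n_s$. Both preserve $\mu$.

Consider
\[
\gamma=\begin{bmatrix}1&1\\0&1\end{bmatrix}^2\begin{bmatrix}1&0\\1&1\end{bmatrix}
=\begin{bmatrix}3&2\\1&1\end{bmatrix}=g_0a_\ell g_0^{-1},
\]
with $g_0\in SL_2(\R)$ and $\ell>0$. Then $\vartheta\mapsto\Gamma g_0a_\vartheta$,
$0\le\vartheta\le\ell$, is a closed orbit of $\mathsf a$. It is freely homotopic to
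the loop $\Gamma\gamma^t$, $0\le t\le1$. Each such $\gamma^t$ is a nonnegative
combination of $I$ and $\gamma$. The matrices in $SL_2(\R)$ with nonnegative
entries form a contractible semigroup. Hence, in the notation of Theorem
\ref{a:top}(a), the loop represents $\sigma_1^2\sigma_2^{-1}$.

This class generates $H_1(\mathcal N)=\mathbb Z$, so $\ell$ is the least period of
the orbit. It also normally generates the fundamental group, since
$\sigma_2=\sigma_1^2$ turns the braid relation into $\sigma_1^4=\sigma_1^5$.

\emph{Step 2: the state space.} Let $P$ be a small open disc about $0$ in the plane
of matrices with zero diagonal. The map
$(\vartheta,p)\mapsto\Gamma g_0a_\vartheta\exp p$ identifies
$(\R/\ell\mathbb Z)\times P$ with a tube about the closed orbit. Translation in
$\vartheta$ is induced by left multiplication. So the coefficients of $\mathsf a$,
$\mathsf n$ and $\mu$ in these coordinates do not depend on $\vartheta$.

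Form a four-dimensional manifold $\mathcal M$ by gluing $\mathcal N\times(0,1)$ to
$\mathbb D\times P$, where $\mathbb D$ is the open unit disc. The point
$(\vartheta,p,r)$ is identified with $(\zeta,p)$, where $|\zeta|^2=r$ and the
argument of $\zeta$ is the fraction $\vartheta/\ell$ of a full turn. This adds only
the null set $\{0\}\times P$, on which $r=0$, and the result is Hausdorff. On
$\mathbb D$, the field $\partial_\vartheta$ is a rotation, $r\partial_r$ is linear,
and $d\vartheta\wedge dr$ is a constant multiple of area. Hence $\mathsf a$,
$\mathsf n$, $r$, $r(1-r)\partial_r$ and the volume form $\mu\wedge dr$ extend
smoothly to $\mathcal M$.

The second piece is contractible, and the overlap retracts onto the closed orbit.
By Step 1, van Kampen's theorem and the Mayer--Vietoris sequence, $\mathcal M$ is
simply connected and acyclic. It is therefore contractible. By Theorem
\ref{a:top}(c) and (d), we can identify $\mathcal M\times\R^2$ with $\R^6$ so that
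\[
\Omega=\mu\wedge dr\wedge dw_1\wedge dw_2
\]
is the Lebesgue volume form.

\emph{Step 3: the port-Hamiltonian data.} Put
\[
H=w_1+w_2^2e^{2w_1^2},\qquad b=\mathsf a+r\,\mathsf n,\qquad
h=\big[\,r(1-r)\partial_r,\ \partial_{w_1},\ \partial_{w_2}\big].
\]
The integral of $e^{-H}$ is a multiple of $\int e^{-w_1-w_1^2}dw_1$, so H1 holds.
Since $H$ has no critical point, there is a smooth one-form $\nu$ on $\R^2$ with
$dH\wedge\nu=dw_1\wedge dw_2$. Since $b$ preserves volume and $\mathcal M$ is
contractible, $\iota_b(\mu\wedge dr)=d\alpha$ for a two-form $\alpha$ on
$\mathcal M$. The four-form $\varpi=d(\alpha\wedge\nu)$ is closed. As
$dH\wedge d\nu=0$, it satisfies
\[
dH\wedge\varpi=dH\wedge d\alpha\wedge\nu=-\iota_b\Omega .
\]
Contraction with $\Omega$ identifies skew-symmetric matrix fields $J$ with
four-forms. Under this identification, $\dv J=0$ means that $\iota_J\Omega$ is
closed, and $dH\wedge\iota_J\Omega=\pm\iota_{J\nabla H}\Omega$ with a fixed sign.
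So one of $\pm\varpi$ gives a smooth $J$ with $\dv J=0$ and $J\nabla H=b$.

\emph{Step 4: the assumptions.} We work on the set
$\mathcal N\times(0,1)\times\R^2$, which is open, $\mathscr G$-invariant and of
full measure. The component $r_t$ has generator
$\frac12\partial_r(r^2(1-r)^2\partial_r)$. Its coefficients are smooth and vanish
at $0$ and $1$, so it never reaches these points. The component $w_t$ has generator
$\frac12(\Delta-\nabla H\cdot\nabla)$. It is symmetric with respect to a finite
measure on $\R^2$, hence recurrent and non-explosive \cite[Section 1.6]{FOT}. The
component in $\mathcal N$ solves $\dot x=\mathsf a+r_t\mathsf n$, so
\begin{equation}\label{eq:trap}
x_t=x_0\,n_{s(t)}\,a_t,\qquad s(t)=\int_0^te^{-t'}r_{t'}\,dt'\in[0,1].
\end{equation}
Thus H0 holds.

Suppose a forward trajectory $\phi_t\pi$ stays in $\mathscr I$. Then $\phi$ does
not depend on $(r,w)$, and $\partial_t\phi+\mathsf a\phi+r\,\mathsf n\phi=0$.
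Differentiating in $r$ gives $\mathsf n\phi=0$. By Theorem \ref{a:top}(b),
$\phi=1$.

The span of $\mathsf n,\partial_r,\partial_{w_1},\partial_{w_2}$ is
$\mathscr G$-invariant, because $[\mathsf a,\mathsf n]$ is a multiple of
$\mathsf n$. It is generated by the columns of $h$ and $[V_1,V_0]$. So it equals
$D$ on a dense open set, and $q=2$.

\emph{Step 5: failure of convergence.} Let $\varepsilon<1$. A compact horocycle arc
is a null set. Hence there is a ball $B\subset\mathcal N$ such that
$K=\{xn_s:x\in B,\ 0\le s\le1\}$ has $\mu(K)\le\varepsilon/4$. Choose a smooth
$\rho_0$, with $\ln(\rho_0/\pi)$ bounded, that gives mass at least
$1-\varepsilon/4$ to $B\times(0,1)\times\R^2$. By \eqref{eq:trap}, the set
$Ka_t\times(0,1)\times\R^2$ has $\rho_t$-mass at least $1-\varepsilon/4$. Its
$\pi$-mass is $\mu(K)\le\varepsilon/4$. This gives the bound. Under any locally
integrable input, $r_t$ still stays in $(0,1)$ and \eqref{eq:trap} still holds,
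which proves the last statement.
\end{proof}

\section{Conclusion}

For smooth non-explosive port-Hamiltonian diffusions, the LaSalle condition H4
always gives setwise convergence, and it is always necessary for strong
convergence. It is sufficient for convergence in total variation and in relative
entropy in codimension at most one, when the drift is tangent to $D$ on an open
set, and, under H5, when there is no transverse contraction. In codimension two it
is not sufficient in general, whatever control is used. We have not determined
whether a counterexample exists on $\R^3$, $\R^4$ or $\R^5$.

\section{Appendix}

\begin{athm}[{\cite[Sections 4.7 and 5.7]{Kun}, \cite{SV}}]\label{a:flow}
Let $V_0,\dots,V_d$ be smooth vector fields on $\R^n$.
\begin{enumerate}
\item[(a)] The solutions of \eqref{eq:SDE} have a version $\Phi_t(x,\omega)$ that is
continuous in $(t,x)$ before explosion. The map $\Phi_t(\cdot,\omega)$ is a smooth
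diffeomorphism from the open set of points that have not exploded by time $t$ onto
an open set.
\item[(b)] A closed set that is invariant under the local flows of
$V_0,\dots,V_d$ is invariant for \eqref{eq:SDE} up to explosion.
\item[(c)] Suppose $e^{\sigma V_0}$ is defined on a closed ball, with $\sigma>0$.
For every $\varepsilon>0$, with positive probability, $\Phi_\sigma$ is defined on
that ball and is within $\varepsilon$ of $e^{\sigma V_0}$ there in the $C^1$ norm.
\end{enumerate}
\end{athm}
Parts (b) and (c) are the two inclusions of the support theorem, applied after
multiplying the fields by a cutoff. For (b), Trotter's formula shows that the set
is invariant under piecewise constant controls.

\begin{athm}[{Friedrichs' lemma, see \cite[Lemma II.1]{DL}}]\label{a:comm}
Let $V$ be a smooth vector field and $\phi$ a bounded function, and let the
superscript $\varepsilon$ denote standard mollification. Then
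$V(\phi^\varepsilon)-(V\phi)^\varepsilon\to0$ in $L^2_{\rm loc}$. On each compact
set this difference is bounded by $C\sup|\phi|$, uniformly in $\varepsilon\le1$.
\end{athm}

\begin{athm}\label{a:top}
Let $\mathcal N=SL_2(\mathbb Z)\backslash SL_2(\R)$.
\begin{enumerate}
\item[(a)] \cite[Section 10]{Mil} $\mathcal N$ is the complement of a trefoil knot
in $S^3$, and so has the homology of a circle. Its fundamental group is
$\langle\sigma_1,\sigma_2\mid\sigma_1\sigma_2\sigma_1=\sigma_2\sigma_1\sigma_2\rangle$.
The generators are represented by the paths
$\left[\begin{smallmatrix}1&s\\0&1\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}1&0\\-s&1\end{smallmatrix}\right]$, $0\le s\le1$.
\item[(b)] \cite{Moo} The horocycle flow $x\mapsto xn_s$ on $\mathcal N$ is ergodic
for Haar measure.
\item[(c)] \cite{Sta} A product of two contractible open smooth manifolds, each of
positive dimension and of total dimension at least five, is diffeomorphic to
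Euclidean space.
\item[(d)] \cite{GS} For $n\ge2$, every smooth volume form of infinite total volume
on $\R^n$ is carried to the standard one by a diffeomorphism.
\end{enumerate}
\end{athm}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Given $X_t$, the past is independent of $\mathscr T$. So the quantity to be bounded
is $\kappa=\Inf(\xi;X_1\mid X_0)$. We compare the information about $\mathscr T$
carried by discretizations of $X_0$ and of $X_N$. By Step 5 of Section
\ref{sec:ph}, the discretization of $X_0$ can be made much coarser along plaques at
a bounded cost. This is what removes the exponents along $D$.

\emph{Step 1: partitions.} Fix $\varepsilon>0$. Choose finitely many disjoint
regular boxes $B_j$ of total $\pi$-measure at least $1-\varepsilon$. To do so, take
a countable cover by regular boxes up to a null set, make it disjoint, and exhaust
the interior of each piece by sub-boxes. Rescale the coordinates so that each $B_j$
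is $[0,1)^{n-q}\times[0,1)^q$. Below, $C_0$ denotes constants that depend only on
the system and these boxes, and $C$ denotes constants that depend only on the
system.

Fix an integer $N\ge1$. By time reversal and the Markov property, we may realize
the process so that
\[
X_{N-s}=\hat\Phi_s(X_N,\omega),\qquad s\ge0 .
\]
Here $\hat\Phi$ is the flow of the reversed equation, and the Brownian motion
$\omega$ is independent of $(X_t)_{t\ge N}$. Choose an integer $L\ge2$ with
$\Prob(|\nabla\hat\Phi_N(X_N,\omega)|>L)\le\varepsilon$.

For $k\ge1$ put $\delta=L^{-k}$, and let $Q_k(x)$ be the cube of the Euclidean grid
of side $\delta$ that contains $x$. For $x=(y,\tau)\in B_j$ define
\[
F_k(x)=\big(j,\lfloor L^ky\rfloor,\lfloor L^k\tau\rfloor\big),\qquad
O_k(x)=\big(j,\lfloor L^{k-1}y\rfloor,\lfloor L^k\tau\rfloor\big),\qquad
T(x)=(j,\tau).
\]
Outside the boxes put $F_k=O_k=Q_k$ and $T(x)=x$. When no argument is written,
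these functions are evaluated at $X_0$. Note that $O_k$ is a function of $F_k$. The
charts are bi-Lipschitz on the boxes. Hence each cell of $F_k$ meets at most $C_0$
cubes of $Q_k$, and each cube meets at most $C_0$ cells of $F_k$ or of $O_k$.

\emph{Step 2: the cost of going back in time.} We show that for all large $k$,
\begin{equation}\label{eq:cost}
\Ent\big(O_k\mid Q_k(X_N),\omega\big)\le\E\ln\Theta_N+C\sqrt\varepsilon\,N+C_0 .
\end{equation}

Let $\mathcal E_k$ be the event that $\hat\Phi_N(\cdot,\omega)$ is defined on the
cube $Q_k(X_N)$, and that the image of this cube meets at most $C_0\Theta_N$ cells
of $O_k$. Consider an outcome for which $X_0$ is interior to a box and
$|\nabla\hat\Phi_N(X_N,\omega)|\le L$. For large $k$, the image of the cube lies in
that box. Its $y$-coordinates have diameter at most $C_0L\delta$. By Step 4 of
Section \ref{sec:ph}, the derivative of $\tau\circ\hat\Phi_N$ at $X_N$ is the
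quotient map, followed by $A_N^{-1}$, followed by a map of norm at most $C_0$. So,
for large $k$, the $\tau$-coordinates of the image lie within $\delta$ of an
ellipsoid with semi-axes at most $C_0\delta/s_i$. With a suitable $C_0$ in the
definition of $\mathcal E_k$, this outcome therefore lies in $\mathcal E_k$ for all
large $k$. Consequently $\Prob(\mathcal E_k^c)\le3\varepsilon$ for large $k$.

On $\mathcal E_k^c$ we use a cruder estimate. Put $Y_s=X_{N-s}$. Let $Y'$ solve the
same equation with the same noise, starting from the center of $Q_k(X_N)$. Let
$\varsigma$ be the first time at which $|Y_s-Y'_s|=1$, and put
\[
\Xi=\sup_{s\le N\wedge\varsigma}\ln\big(1+|Y_s-Y_s'|^2/\delta^2\big).
\]
The process inside the supremum starts below $\ln(1+n)$. By It\^o's formula, its
drift and the density of its quadratic variation are bounded by $CG(Y_s)$.
Stationarity, H5 and Doob's inequality give
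\begin{equation}\label{eq:twopoint}
(\E\,\Xi^2)^{1/2}\le CN .
\end{equation}
The same estimate holds with $Y_0'=Y_0+\delta e$ for a unit vector $e$. Letting
$\delta\to0$ there shows that $\ln^+|\nabla\hat\Phi_N(X_N,\omega)|$, and hence
$\ln\Theta_N$, is integrable.

Put $p=Y'_N$ if $\varsigma>N$, and $p=0$ otherwise. In the second case
$\Xi\ge2\ln(1/\delta)$. So in both cases
\begin{equation}\label{eq:ref}
\ln\big(1+|X_0-p|/\delta\big)\le\Xi+\ln(2+|X_0|).
\end{equation}
Add the indicators of $\mathcal E_k$ and of $\{\varsigma>N\}$ to the conditioning
in \eqref{eq:cost}. This changes the entropy by at most $\ln4$, and makes $p$
known. A conditional entropy of $O_k$ is at most $-\E\ln w(O_k)$, for any weights
$w$ of total mass at most one that are determined by the conditioning. On
$\mathcal E_k$, take uniform weights on the cells met by the image of the cube. On
$\mathcal E_k^c$, give the cell $o$ the weight
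$C_0^{-1}(1+\operatorname{dist}(o,p)/\delta)^{-n-1}$. By \eqref{eq:ref}, the
entropy is at most
\[
C_0+\E\ln\Theta_N+(n+1)\,\E\big[1_{\mathcal E_k^c}\big(\Xi+\ln(2+|X_0|)\big)\big].
\]
The Cauchy--Schwarz inequality, \eqref{eq:twopoint} and H5 now give
\eqref{eq:cost}.

\emph{Step 3: the gain of information.} Put $\xi_i=\xi\circ\theta_i$ and
$\eta_m=(\xi_i)_{-mN\le i<N}$ for $m\ge0$. These variables are
$\mathscr T$-measurable. By the Markov property and stationarity,
\[
\Ent(\eta_0\mid X_0)-\Ent(\eta_0\mid X_N)
=\sum_{i=0}^{N-1}\Inf(\eta_0;X_{i+1}\mid X_i)
\ge\sum_{i=0}^{N-1}\Inf(\xi_i;X_{i+1}\mid X_i)=N\kappa .
\]
By martingale convergence, $\Ent(\eta_0\mid Q_k(X_N))\to\Ent(\eta_0\mid X_N)$. So
for all large $k$, uniformly in $m$,
\[
\Inf\big(\eta_m;Q_k(X_N)\mid O_k\big)\ge\Inf\big(\eta_0;Q_k(X_N)\mid O_k\big)
\ge\Ent(\eta_0\mid X_0)-\Ent\big(\eta_0\mid Q_k(X_N)\big)\ge N\kappa-1 .
\]
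On the other hand, $\omega$ is independent of $(\eta_m,X_N)$, so
\[
\Inf\big(\eta_m;O_k,Q_k(X_N)\big)\le\Inf\big(\eta_m;Q_k(X_N)\big)
+\Ent\big(O_k\mid Q_k(X_N),\omega\big).
\]
Shifting time by $N$ gives
$\Inf(\eta_m;Q_k(X_N))\le\Inf(\eta_{m+1};Q_k)\le\Inf(\eta_{m+1};F_k)+C_0$. Combine
these inequalities with the chain rule and \eqref{eq:cost}. For all large $k$ and
all $m$ we obtain
\begin{equation}\label{eq:balance}
N\kappa\le\E\ln\Theta_N+C\sqrt\varepsilon\,N+C_0
+\big[\Inf(\eta_{m+1};F_k)-\Inf(\eta_m;O_k)\big].
\end{equation}

\emph{Step 4: choice of $k$ and $m$.} We find arbitrarily large $k$, and some $m$,
for which the bracket in \eqref{eq:balance} is at most $C_0$. Weights that decay
like $(1+\operatorname{dist}(o,0)/\delta)^{-n-1}$, together with H5, give
$\Ent(F_k)\le ak$ for an integer $a$ independent of $k$. Let $K$ be large and put
$M=2aK$.

Apply \eqref{eq:regular} to the indicator of each value of $\xi$. It shows that
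$\xi$ can be predicted from $T(X_i)$ with an error probability that tends to zero
as $i\to\infty$. By Fano's inequality,
$\Ent(\xi_{-i}\mid T)=\Ent(\xi\mid T(X_i))\to0$. Summing over $i$ gives
$\Ent(\eta_M\mid T)=o(K)$ as $K\to\infty$.

The pairs $(O_k,T)$ and $(F_{k-1},T)$ generate the same $\sigma$-field. So the
following sum telescopes:
\[
\sum_{k=K+1}^{2K}\Inf(\eta_M;F_k\mid O_k,T)\le\Ent(\eta_M\mid T)=o(K).
\]
For large $K$, we can thus choose $k\in(K,2K]$ with
$\Inf(\eta_M;F_k\mid O_k,T)\le1$. For this $k$, the sequence $\Inf(\eta_m;F_k)$ is
nondecreasing in $m$ and bounded by $\Ent(F_k)\le M$. So we can choose $m<M$ with
\[
\Inf(\eta_{m+1};F_k)\le\Inf(\eta_m;F_k)+1 .
\]
Moreover,
\[
\Inf(\eta_m;F_k)-\Inf(\eta_m;O_k)=\Inf(\eta_m;F_k\mid O_k)
\le\Inf(T;F_k\mid O_k)+\Inf(\eta_M;F_k\mid O_k,T).
\]
The last term is at most $1$. To bound the other term, note that $F_k=O_k$ outside
the boxes. Inside a box, each cell of $O_k$ is a product set. On it, the
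conditional density of $(y,\tau)$ is at most $C_0$ times the uniform density. The
mutual information of $y$ and $\tau$ on the cell is at most the relative entropy
with respect to this uniform product law, and so at most $\ln C_0$. Given the cell,
$F_k$ is a function of $y$ and $T$ is a function of $\tau$. Hence
$\Inf(T;F_k\mid O_k)\le C_0$, which proves the bound on the bracket.

We have shown that $N\kappa\le\E\ln\Theta_N+C\sqrt\varepsilon\,N+C_0$, with $C_0$
independent of $N$, and $C$ independent of $N$ and $\varepsilon$. Divide by $N$,
let $N\to\infty$, and then let $\varepsilon\to0$. By \eqref{eq:Lambda},
$\kappa\le\Lambda$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AV} A. Avila and M. Viana, \emph{Extremal Lyapunov exponents: an invariance principle and applications}, Invent. Math., 181 (2010).
\bibitem{CCDO} T. Cass, D. Crisan, P. Dobson and M. Ottobre, \emph{Long-time behaviour of degenerate diffusions: UFG-type SDEs and time-inhomogeneous hypoelliptic processes}, arXiv:1805.01350.
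\bibitem{Der} Y. Derriennic, \emph{Lois ``z\'ero ou deux'' pour les processus de Markov}, Ann. Inst. H. Poincar\'e Sect. B, 12 (1976).
\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math., 98 (1989).
\bibitem{EB} K. Elamvazhuthi and S. Berman, \emph{Density stabilization strategies for nonholonomic agents on compact manifolds}, IEEE Trans. Automat. Control, 69 (2024).
\bibitem{EGP} K. Elamvazhuthi, D. Gadginmath and F. Pasqualetti, \emph{Score matching diffusion based feedback control and planning of nonlinear systems}, arXiv:2504.09836.
\bibitem{Fog} S. R. Foguel, \emph{Powers of a contraction in Hilbert space}, Pacific J. Math., 13 (1963).
\bibitem{FJ} J. Fontbona and B. Jourdain, \emph{A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations}, Ann. Probab., 44 (2016).
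\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.
\bibitem{Ghy} \'E. Ghys, \emph{Knots and dynamics}, in Proc. International Congress of Mathematicians (Madrid, 2006), Vol. I.
\bibitem{GS} R. E. Greene and K. Shiohama, \emph{Diffeomorphisms and volume-preserving embeddings of noncompact manifolds}, Trans. Amer. Math. Soc., 255 (1979).
\bibitem{GW} M. Grothaus and F.-Y. Wang, \emph{Weak Poincar\'e inequalities for convergence rate of degenerate diffusion processes}, Ann. Probab., 47 (2019).
\bibitem{HM} M. Hairer and J. C. Mattingly, \emph{Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing}, Ann. of Math., 164 (2006).
\bibitem{Kai} V. A. Kaimanovich, \emph{Brownian motion on foliations: entropy, invariant measures, mixing}, Funct. Anal. Appl., 22 (1988).
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
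\bibitem{Led} F. Ledrappier, \emph{Positivity of the exponent for stationary sequences of matrices}, in Lyapunov Exponents, Lecture Notes in Math. 1186, Springer, 1986.
\bibitem{LS} F. Ledrappier and L. Shu, \emph{A family of stable diffusions}, arXiv:1812.09708.
\bibitem{LZ} T. J. Lyons and W. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque, 157--158 (1988).
\bibitem{Mil} J. Milnor, \emph{Introduction to Algebraic K-Theory}, Princeton University Press, 1971.
\bibitem{Moo} C. C. Moore, \emph{Ergodicity of flows on homogeneous spaces}, Amer. J. Math., 88 (1966).
\bibitem{PR} K. Pich\'or and R. Rudnicki, \emph{Continuous Markov semigroups and stability of transport equations}, J. Math. Anal. Appl., 249 (2000).
\bibitem{Rue} D. Ruelle, \emph{An inequality for the entropy of differentiable maps}, Bol. Soc. Brasil. Mat., 9 (1978).
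\bibitem{Sta} J. Stallings, \emph{The piecewise-linear structure of Euclidean space}, Proc. Cambridge Philos. Soc., 58 (1962).
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{On the support of diffusion processes with applications to the strong maximum principle}, in Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. III, 1972.
\bibitem{Sus} H. J. Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc., 180 (1973).
\bibitem{Vil} C. Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc., 202 (2009).
\bibitem{WLF} D. Wu, Y. Lin and G. Feng, \emph{Stable dynamical mass transportation via port-Hamiltonian structure}, arXiv:2610.38465.
\end{thebibliography}

\end{document}
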